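\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HT}{{\mathcal{H}_T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Risk}{\mathrm{Risk}}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{The Curvelet Barrier for Frame Shrinkage\\ and Proximal Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the indicator function of a ball in $\R^d$, $d\ge2$, be observed in white noise of level $\sigma$.
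We prove that the worst-case mean squared error of the frame soft shrinkage $T^\dagger S_\lambda T$ is at least $c\,\sigma^{4/(d+1)}$ for every frame and every choice of thresholds, where $c$ depends only on $d$ and the ratio of the frame bounds.
Curvelets attain this rate up to a logarithm.
The barrier survives concatenation: the lower bound $c\,L^{-8}\sigma^{4/(d+1)}$ holds for all networks with $L$ layers of arbitrary width, nonexpansive weights and activation functions such as soft shrinkage or ReLU.
In contrast, for a suitable Parseval frame, the proximity operator of $\lambda\|T\cdot\|_1$ is minimax up to a logarithm for star-shaped sets with $C^\beta$ boundary.
For $\beta>2$, a depth polynomial in $1/\sigma$ is necessary and sufficient to match it.
\end{abstract}

\section{Introduction}

There are two standard ways to denoise a signal $y$ using a frame with analysis operator $T$.
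One can solve the analysis problem
\begin{equation}\label{eq:problem}
\argmin_{x}\Bigl\{\frac12\|x-y\|^2+\lambda\|Tx\|_1\Bigr\},\qquad\lambda>0,
\end{equation}
see \cite{EMR07}, or one can apply the explicit frame soft shrinkage $T^\dagger S_\lambda T$.
For orthonormal bases the results agree.
Geppert and Plonka \cite{GP19} and Hasannasab et al.~\cite{HNP19} showed that frame shrinkage always solves a convex variational problem as well: it is a proximity operator on the space $\HT$ with norm $\|Tx\|$.
This led to Parseval proximal neural networks \cite{HHN20}, which concatenate such operators and remain nonexpansive.
Since the frames in these networks are learned, one would like to know what the \emph{best} frames achieve, and whether a few shrinkage steps can replace \eqref{eq:problem}.

Images with edges are the classical test case.
For planar sets with $C^\beta$ boundary in white noise of level $\sigma$, the minimax mean squared error is of order $\sigma^{2\beta/(\beta+1)}$, see \cite{KT93}.
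Up to logarithms, wavelet shrinkage yields $\sigma$ and curvelet shrinkage yields $\sigma^{4/3}$, which is optimal for $\beta=2$, see \cite{CD02,CD04}.
For $\beta>2$, better rates are reached by adaptive methods such as bandlets \cite{DLM11}.
Lower bounds are known for particular methods.
Linear filters, wavelets and nonlocal means are discussed in \cite{MNB12}.
For the related approximation problem, Sch\"afer \cite{Sch16} proved that no $\alpha$-curvelet frame improves on curvelets, and he asked whether any frame does.
Denoising poses an additional difficulty.
For a redundant frame, $T^\dagger$ removes part of the error in the coefficients \cite{RS08}, so that a lack of sparsity does not by itself bound the risk from below.

In this paper, we prove a lower bound for all frames, and for their concatenations.
Let $\Phi$ be a network with $L$ layers, weights of norm at most one, and scalar proximity operators as activation functions whose slopes have uniformly bounded variation.
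Theorem~\ref{thm:main} states that
\begin{equation}\label{eq:intro}
\sup_{f\text{ indicator of a ball}}\E\,\|\Phi(f+\sigma\xi)-f\|^2\;\ge\; c\,L^{-8}\,\sigma^{4/(d+1)},
\end{equation}
where $\xi$ is white noise.
The widths are unrestricted, and all parameters may depend on $\sigma$.
Thus, in the plane, no such network of depth $\sigma^{-o(1)}$ improves the curvelet exponent $4/3$, even on the three-parameter family of discs.
Convexity is not the obstacle.
By Theorem~\ref{thm:analysis}, problem \eqref{eq:problem} with a suitable Parseval frame attains the minimax exponent for every $\beta\ge2$.
Hence the best analysis problem beats the best frame shrinkage by a power of $\sigma$, and the number of layers needed to close the gap lies between two powers of $1/\sigma$.

The result also concerns Lipschitz constrained learning.
ReLU networks with weights of spectral norm at most one were recently shown to be dense in the nonexpansive maps \cite{Gou26}; see \cite{MFS26} for other architectures and \cite{Dep26} for depth bounds.
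By \eqref{eq:intro}, this expressivity is not available at moderate depth for a basic imaging task, whatever the width.
One step of our proof quantifies an observation of Anil, Lucas and Grosse \cite{ALG19}, namely that monotone activation functions preserve norms only where they are affine.

Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:spheres} provides the geometric estimates.
In Section~\ref{sec:risk}, we prove \eqref{eq:intro}, specialize it to frame soft shrinkage and compare it with the analysis problem.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$, $\Omega\coloneqq[-1,1]^d$ and $\HH\coloneqq L^2(\Omega)$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.
Functions in $\HH$ are real-valued and are extended by zero to $\R^d$.
As in \cite{HNP19}, we also use a second inner product $\langle\cdot,\cdot\rangle_T$ on $\HH$ and denote the resulting space by $\HT$.
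We only assume that
\[
\|f\|\le\|f\|_T\le\kappa\|f\|,\qquad f\in\HH .
\]
The case $\kappa=1$ is the usual norm.
By $c,C>0$ we denote constants which depend only on $d$ and $\kappa$ and may change from line to line.

For a proper, convex, lower semi-continuous function $J$ on a Hilbert space, $\prox_J(y)$ denotes the minimizer of $\frac12\|\cdot-y\|^2+J$.
Both $G=\prox_J$ and $G=\Id-\prox_J$ are firmly nonexpansive, i.e.,
\begin{equation}\label{eq:firm}
\|Gy-Gy'\|^2\le\langle Gy-Gy',y-y'\rangle ,
\end{equation}
see \cite{BC11}.
This applies in particular to the projection $P_I$ onto a closed convex set $I$.
The proximity operators on $\R$ are exactly the nondecreasing, nonexpansive functions, see \cite{CP20}.

A \emph{proximal network} on $\HT$ of depth $L\ge1$ and variation $V\ge0$ is an operator
\begin{equation}\label{eq:net}
\Phi=W_{L+1}\circ\eta_L\circ W_L\circ\dots\circ\eta_1\circ W_1
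\end{equation}
with the following properties.
The linear operators $W_1\colon\HT\to\R^{n_1}$, $W_l\colon\R^{n_{l-1}}\to\R^{n_l}$ and $W_{L+1}\colon\R^{n_L}\to\HT$ have norm at most one.
Each $\eta_l$ acts componentwise, and each of its components is a proximity operator on $\R$ whose derivative has total variation at most $V$.
The components may all be different.
In particular, they may contain biases.

\begin{example}\label{ex:1}
The soft shrinkage $S_\lambda=\Id-P_{[-\lambda,\lambda]}$, $\lambda\in[0,\infty]$, the (leaky) ReLU and $\tanh$ are admissible with $V=2$.
Let $T\colon\HH\to\ell_2$ be the analysis operator of a frame with bounds $1$ and $\kappa^2$, and put $\|f\|_T\coloneqq\|Tf\|_{\ell_2}$.
Then $T\colon\HT\to\ell_2$ is an isometry with adjoint $T^\dagger=(T^*T)^{-1}T^*$.
Hence $T^\dagger S_\lambda T$, with thresholds $\lambda=(\lambda_k)_k$ of which finitely many are finite, is a proximal network of depth one.
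Its iterates are proximal networks, too.
For $\kappa=1$, the definition covers the concatenations of operators $T_l^*\eta(T_l\cdot+\,b_l)$, $\|T_l\|\le1$, from \cite{HHN20}, and all ReLU networks with weights of spectral norm at most one.
\end{example}

Let $\xi$ be white noise, i.e., the variables $\langle\xi,\phi\rangle$, $\phi\in\HH$, are centered and jointly Gaussian with covariance $\langle\phi,\phi'\rangle$.
For a class $\FF\subset\HH$, we set
\[
\Risk_\sigma(\Phi,\FF)\coloneqq\sup_{f\in\FF}\E\,\|\Phi(f+\sigma\xi)-f\|^2 .
\]
A network depends only on finitely many inner products of its argument.
We may therefore regard $\xi$ as a standard Gaussian vector in a sufficiently large finite dimensional subspace of $\HH$.
If $F$ is a real Lipschitz function of these inner products, then integration by parts gives $\E\,\partial_wF=\sigma^{-1}\E[F\,\langle\xi,w\rangle]$ for $w\in\HH$, where $F$ and its derivative are evaluated at $f+\sigma\xi$.
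Consequently,
\begin{equation}\label{eq:stein}
\|\E\nabla F\|^2\le\sigma^{-2}\,\E F^2 .
\end{equation}

For $z=(x,t)\in\R^d\times(0,\infty)$, let $f_z$ be the indicator function of the ball with center $x$ and radius $t$.
Let $Z\subset\R^{d+1}$ be the closed cube with center $z_0\coloneqq(0,\frac12)$ and side length $\tau_0\coloneqq\frac1{20d}$, and let $2Z$ be the concentric cube with twice the side length.
Our lower bound concerns the compact class
\[
\FF_\circ\coloneqq\{f_z:z\in2Z\}.
\]
Note that $\|f_z-f_{z'}\|^2\le C|z-z'|$ for $z,z'\in2Z$.

\section{On the concentration of spherical coefficients}\label{sec:spheres}

In this section, we show that the correlation of a fixed function with thin spherical shells cannot concentrate on a small set of shells.
This is the only part of the lower bound which uses curvature.
The method is the usual $TT^*$ argument.
The estimates are relatives of the tangency bounds of Kolasa and Wolff \cite{KW99} and of the improved Strichartz estimates of Klainerman and Tataru \cite{KT99}.

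Fix $0\ne\psi\in C_c^\infty(-1,1)$ with $\int s^k\psi(s)\,ds=0$ for $k=0,\dots,d$.
For $0<\delta\le\tau_0/2$ and $z=(x,t)\in Z$, let
\[
g_z(y)\coloneqq\psi\Bigl(\frac{|y-x|-t}{\delta}\Bigr),\qquad\text{so that}\quad c\delta\le\|g_z\|^2\le C\delta .
\]

\begin{lemma}\label{lem:kernel}
For $z,z'\in Z$, put $D\coloneqq|x-x'|$ and $e\coloneqq D-|t-t'|$.
Then $\langle g_z,g_{z'}\rangle=0$ if $e\le-2\delta$, and in general
\[
|\langle g_z,g_{z'}\rangle|\le C\delta\Bigl(1+\frac D\delta\Bigr)^{-\frac{d-1}2}\Bigl(1+\frac{|e|}\delta\Bigr)^{-\frac{d+5}2}.
\]
\end{lemma}

\begin{proof}
For $e\le-2\delta$, the supports are disjoint.
We always have $|\langle g_z,g_{z'}\rangle|\le C\delta$, so we may assume $D>0$.
We use the coordinates $r=|y-x|$ and $r'=|y-x'|$.
Heron's formula for the distance of $y$ to the line through $x$ and $x'$ gives
\[
\langle g_z,g_{z'}\rangle=\iint_{|r-r'|<D}\psi\Bigl(\frac{r-t}\delta\Bigr)\psi\Bigl(\frac{r'-t'}\delta\Bigr)\,k(r,r')\,dr\,dr'
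\]
with
\[
k(r,r')=c_d\,D^{2-d}\bigl(D^2-(r-r')^2\bigr)^{\frac{d-3}2}\cdot rr'\bigl((r+r')^2-D^2\bigr)^{\frac{d-3}2}.
\]
Since $r,r'\in[0.4,0.6]$ and $D\le0.1$, the factor after the dot has bounded derivatives of every order.

If $-2\delta<e\le4\delta$, then $0<D-|r-r'|\le6\delta$ on the support of the integrand.
Hence the integral is bounded in modulus by
\[
C\delta D^{\frac{1-d}2}\int_0^{6\delta}v^{\frac{d-3}2}\,dv=C\delta\,(\delta/D)^{\frac{d-1}2}.
\]
If $e>4\delta$, then $e/2\le D-|r-r'|\le2e$ on $[t-\delta,t+\delta]\times[t'-\delta,t'+\delta]$.
There we have $|\partial_r^{d+1}k|\le CD^{(1-d)/2}e^{-(d+5)/2}$.
By the moment conditions, we may subtract from $k$ its Taylor polynomial in $r$ of degree $d$ at $t$.
This yields the bound $C\delta^{d+3}D^{(1-d)/2}e^{-(d+5)/2}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $\phi\in L^2(\R^d)$. Then the following holds:
\\
i) $\int_Z\langle g_z,\phi\rangle^2\,dz\le C\delta^{d+1}\|\phi\|^2$.
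\\
ii) Let $X$ be a union of dyadic subcubes of $Z$ of side length $\tau$, or let $X\subset Z$ be measurable and $\tau=\delta$. Then
\[
\int_X\langle g_z,\phi\rangle^2\,dz\le C\Bigl(\frac{|X|}{\tau\delta^{(d-1)/2}}\Bigr)^{1/d}\delta^{d+1}\|\phi\|^2 .
\]
\end{lemma}

\begin{proof}
Define $U\phi(x,t)\coloneqq U_t\phi(x)\coloneqq\langle g_{(x,t)},\phi\rangle$ for $(x,t)\in Z$.
The operator $U_tU_{t'}^*$ has the kernel $\langle g_{(x,t)},g_{(x',t')}\rangle$.

1.~For $t=t'$, this kernel is bounded by $C\delta(1+D/\delta)^{-d-2}$.
Schur's test gives $\|U_t\|^2\le C\delta^{d+1}$, and i) follows.

2.~Let $X_t$ be the slice of $X$ at $t$ and $h(t)\coloneqq|X_t|/(\tau\delta^{(d-1)/2})$.
For every $x$ and almost all $t,t'$, we have
\[
\int_{X_{t'}}(1+|e|/\delta)^{-2}\,dx'\le C\delta\,|X_{t'}|/\tau .
\]
For $\tau=\delta$ this is trivial.
For unions of cubes it follows in polar coordinates around $x$, since a sphere meets a cube of side length $\tau$ in a set of area at most $C\tau^{d-1}$.
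Wherever the kernel is nonzero, it holds $1+D/\delta\ge|t-t'|/(2\delta)$.
Thus Lemma~\ref{lem:kernel}, Schur's test and step~1 imply
\[
\|1_{X_t}U_tU_{t'}^*1_{X_{t'}}\|\le C\delta^{d+1}\min\Bigl\{1,\sqrt{h(t)h(t')}\,|t-t'|^{-\frac{d-1}2}\Bigr\}.
\]
The norm of $1_XUU^*1_X$ is at most the $L^2(dt\,dt')$ norm of the left-hand side.
Using $\min\{1,a\}\le a^{1/d}$, the arithmetic-geometric mean inequality and $2/d\le1$, we obtain
\[
\frac{\|1_XU\|^4}{\delta^{2d+2}}\le C\iint\frac{(h(t)h(t'))^{1/d}}{|t-t'|^{1-1/d}}\,dt\,dt'\le C\int h^{2/d}\,dt\le C\Bigl(\int h\,dt\Bigr)^{2/d}.
\]
This is ii).
\end{proof}

The next proposition says that a H\"older continuous vector $(G_j(z))_j$ cannot be large in each component exactly where a given function $\phi_j$ correlates with the shell.

\begin{proposition}\label{prop:gate}
Let $\phi_j\in L^2(\R^d)$ be finitely many unit vectors and $p_j(z)\coloneqq\delta^{-d-1}\langle g_z,\phi_j\rangle^2$.
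Assume that the functions $G_j\colon Z\to\R$ satisfy
\[
\sum_jG_j(z)^2\le\gamma,\qquad\sum_j|G_j(z)-G_j(z')|^2\le\gamma|z-z'|^{1/2},\qquad z,z'\in Z.
\]
Then, for every $\Lambda\ge1$, there exist measurable sets $X_j\subset Z$ with
\[
\int_{X_j}p_j\,dz\le C\Lambda^{-1/d}\qquad\text{and}\qquad\sum_j\int_{Z\setminus X_j}p_j\,G_j^2\,dz\le C\Lambda\gamma\,\delta^{-d/2}.
\]
\end{proposition}

\begin{proof}
Let $\tau_k\coloneqq2^{-k}\tau_0$ for $k=0,\dots,n$, where $\delta\le\tau_n<2\delta$.
We call a dyadic cube of side length $\tau_k$ heavy for $j$ if the mean of $p_j$ over it exceeds $\Lambda\delta^{-(d+1)/2}(\delta/\tau_k)^{3/4}$.
By Lemma~\ref{lem:conc}\,i), the union of these cubes has measure at most $C\Lambda^{-1}(\delta/\tau_k)^{1/4}\tau_k\delta^{(d-1)/2}$.
By part ii), the integral of $p_j$ over it is at most $C\Lambda^{-1/d}(\delta/\tau_k)^{1/(4d)}$.
In the same way, the integral of $p_j$ over $\{p_j>\Lambda\delta^{-(d+1)/2}\}$ is at most $C\Lambda^{-1/d}$.
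Let $X_j$ be the union of this set and all cubes which are heavy for $j$.
Summation over $k$ gives the first estimate.

Let $G_j^k$ be the function which equals, on each dyadic cube of side length $\tau_k$, the value of $G_j$ at its center, and set $G_j^{-1}\coloneqq0$.
Then $G_j^k-G_j^{k-1}$ is constant on these cubes and $\sum_j|G_j^k-G_j^{k-1}|^2\le C\gamma\tau_k^{1/2}$.
Since the heavy cubes have been removed, it follows that
\[
\sum_j\int_{Z\setminus X_j}p_j\,|G_j^k-G_j^{k-1}|^2\,dz\le C\Lambda\gamma\,\delta^{-d/2}(\delta/\tau_k)^{1/4}.
\]
The pointwise bound for $p_j$ outside $X_j$ gives the bound $C\Lambda\gamma\delta^{-d/2}$ for the remainder $G_j-G_j^n$.
Now the second estimate follows from Minkowski's inequality.
\end{proof}

\section{On the risk of proximal networks}\label{sec:risk}

We first prove the lower bound.
Afterwards we turn to frame soft shrinkage and to problem \eqref{eq:problem}.

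\subsection{Main Result}

We begin by writing a network as a linear operator plus a sum of clipped scalar functions.
For $y,y'\in\HH$, we abbreviate $\Delta y\coloneqq y'-y$ and $\Delta F\coloneqq F(y')-F(y)$, and we define the loss of distance by
\[
\mathcal L(y,y')\coloneqq\|\Delta y\|_T^2-\|\Delta\Phi\|_T^2 .
\]

\begin{lemma}\label{lem:net}
Let $\Phi$ be a proximal network whose activation functions are piecewise linear with finitely many knots, and let $K\coloneqq(2L+1)(1+V)$.
Then there exist a nonexpansive linear operator $A$ and an orthogonal projection $\Pi$ on $\HT$, and finitely many weights $\nu_j>0$, vectors $\phi_j\in\HH$, closed intervals $I_j$ and Lipschitz functions $a_j\colon\HH\to\R$ of finitely many inner products, such that with $q_j\coloneqq P_{I_j}\circ a_j$ it holds for all $v,y,y'\in\HH$
\begin{align}
\langle\Pi v,\Delta y\rangle_T&=\langle Av,\Delta\Phi\rangle_T+\sum_j\nu_j\langle v,\phi_j\rangle\,\Delta q_j,\label{eq:N1}\\
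\|(\Id-\Pi)\Delta y\|_T^2+\sum_j\nu_j|\Delta q_j|^2&\le\mathcal L(y,y'),\label{eq:N2}\\
\sum_j\nu_j|\Delta a_j-\langle\Delta y,\phi_j\rangle|^2&\le K^2\mathcal L(y,y'),\label{eq:N3}\\
\sum_j\nu_j\langle v,\phi_j\rangle^2&\le K\|v\|_T^2.\label{eq:N4}
\end{align}
\end{lemma}

\begin{proof}
1.~We pad all layers with zeros to a common width and insert the singular value decomposition of each weight operator.
The diagonal factors have entries in $[0,1]$, so they can be regarded as additional activation layers.
Hence $\Phi$ has the form \eqref{eq:net} with $L'=2L+1$ layers, where $W_1^*$ and $W_2,\dots,W_{L'+1}$ are isometries.
Here the adjoint refers to $\HT$.
We put $\Pi\coloneqq W_1^*W_1$, $A_l\coloneqq W_l\cdots W_1$ and $A\coloneqq A_{L'+1}$.
Let $a^l(y)$ be the argument of $\eta_l$ and $r^l\coloneqq a^l-\eta_l(a^l)$.
Then $a^1=W_1$, $a^{l+1}=W_{l+1}(a^l-r^l)$ and $a^{L'+1}=\Phi$.

2.~For a single activation function $\eta$, the function $1-\eta'$ is a step function with values in $[0,1]$.
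The number of intervals which form $\{1-\eta'>s\}$ is at most one plus the number of jumps across the level $s$.
Integrating over $s\in(0,1)$, we obtain a finite representation
\[
\Id-\eta=\text{const}+\sum_j\nu_jP_{I_j},\qquad\nu_j>0,\quad\sum_j\nu_j\le1+V .
\]
We collect these terms for all components of all layers.
If $j$ stems from component $k$ of layer $l$, we set $a_j\coloneqq a^l_k$ and define $\phi_j$ by $\langle v,\phi_j\rangle=(A_lv)_k$.
Then \eqref{eq:N4} is clear.
Further, \eqref{eq:N1} follows by summing the identities
$\langle A_{l+1}v,\Delta a^{l+1}\rangle=\langle A_lv,\Delta a^l-\Delta r^l\rangle$, where the inner product of $\HT$ is used in the output layer.

3.~By \eqref{eq:firm}, we have $\|\Delta a^{l+1}\|^2\le\|\Delta a^l\|^2-\langle\Delta r^l,\Delta a^l\rangle$.
Summation gives
\[
\|(\Id-\Pi)\Delta y\|_T^2+\sum_l\langle\Delta r^l,\Delta a^l\rangle\le\mathcal L(y,y').
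\]
The sum equals $\sum_j\nu_j\Delta q_j\Delta a_j$.
Again by \eqref{eq:firm}, it dominates both $\sum_j\nu_j|\Delta q_j|^2$ and $\sum_l\|\Delta r^l\|^2$.
This proves \eqref{eq:N2} and
\[
\|\Delta a^l-A_l\Delta y\|^2\le\Bigl(\sum_{k<l}\|\Delta r^k\|\Bigr)^2\le L'\,\mathcal L(y,y').
\]
Multiplying by $1+V$ and summing over $l$ yields \eqref{eq:N3}.
\end{proof}

The proof of the theorem rests on the following conflict.
To remove noise, many of the $q_j$ must lie well inside their intervals.
To preserve the difference of two nearby balls, those $q_j$ which respond to this difference must reach an endpoint.
If the balls are much closer than $\sigma^{4/(d+1)}$, then Proposition~\ref{prop:gate} shows that the signal is too weak to move them that far.

\begin{thm}\label{thm:main}
There exists $c=c(d,\kappa)>0$ such that for all $0<\sigma\le1$, every proximal network $\Phi$ on $\HT$ of depth $L$ and variation $V$ satisfies
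\[
\Risk_\sigma(\Phi,\FF_\circ)\ge\frac{c\,\sigma^{4/(d+1)}}{(1+V)^8L^8}.
\]
\end{thm}

\begin{proof}
We may assume that the activation functions are piecewise linear with finitely many knots.
Indeed, interpolating them at the points $k/n$, $|k|\le n^2$, and continuing the outer pieces affinely does not increase $V$.
By dominated convergence, the root mean squared errors converge for each $f$ as $n\to\infty$.
They are uniformly Lipschitz in $f$, so the convergence is uniform on $\FF_\circ$.

We use the notation of Lemma~\ref{lem:net} and put
\[
\rho\coloneqq\Risk_\sigma(\Phi,\FF_\circ),\qquad\delta\coloneqq\tfrac{\tau_0}2K^{-4}\sigma^{4/(d+1)},\qquad\text{so that}\quad\delta^{\frac{d+1}2}\le K^{-2d-2}\sigma^2 .
\]
Let $\varepsilon\in(0,1)$ and suppose that
\begin{equation}\label{eq:hyp}
K^2\sqrt{\rho\delta}\le\varepsilon^{2d+4}\delta .
\end{equation}
We show that this is impossible for a sufficiently small $\varepsilon=\varepsilon(d,\kappa)$.
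Then $\rho>\varepsilon^{4d+8}K^{-4}\delta$, which is the assertion.
The constants below do not depend on $\varepsilon$.

1.~\emph{Test functions.}
Let $Y_z\coloneqq f_z+\sigma\xi$, with the same noise for all $z\in2Z$.
Since $\mathcal L(y,y')\le2\|\Delta y\|_T\|\Delta y-\Delta\Phi\|_T$, we have
\begin{equation}\label{eq:loss}
\E\,\mathcal L(Y_z,Y_{z'})\le4\kappa^2\sqrt\rho\,\|f_z-f_{z'}\|\le C\sqrt{\rho\,|z-z'|}.
\end{equation}
Let $M$ be the operator on $L^2(\R^d)$ which averages over balls of radius $c_1\delta$, and let $w_z\coloneqq Mg_z\in\HH$ for $z\in Z$.
As $\|w_z-g_z\|\le c_1\delta\|\nabla g_z\|\le Cc_1\sqrt\delta$, we can fix $c_1=c_1(d)\le1$ such that $c\delta\le\|w_z\|^2\le C\delta$.
From $g_{(x,t)}=-\int\psi'(s)f_{(x,t+\delta s)}\,ds$ and $\int\psi'=0$, we get
\begin{equation}\label{eq:w}
w_z=\int(f_{z+\delta s}-f_z)\,d\mu(s)
\end{equation}
with a fixed finite signed measure $\mu$ on $[-1,1]^{d+1}$.
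Note that $z+\delta s\in2Z$.
Now \eqref{eq:N2}, \eqref{eq:loss} and \eqref{eq:w} imply $\|(\Id-\Pi)w_z\|_T^2\le C\sqrt{\rho\delta}$.
By \eqref{eq:hyp}, it follows that
\begin{equation}\label{eq:Pi}
\int_Z\|\Pi w_z\|_T^2\,dz\ge c\delta-C\varepsilon\delta .
\end{equation}
We define
\[
u_j(z)\coloneqq\langle w_z,\phi_j\rangle=\langle g_z,M\phi_j\rangle,\qquad m_j\coloneqq\delta^{d+1}\|M\phi_j\|^2,\qquad\theta_j\coloneqq\frac{\varepsilon\sigma}K\|M\phi_j\| .
\]
Indices with $M\phi_j=0$ contribute nothing below and are omitted.
The value $M\phi_j(y)$ is the inner product of $\phi_j$ with a function of squared norm at most $C\delta^{-d}$, and it vanishes for $y\notin[-2,2]^d$.
Hence Lemma~\ref{lem:conc}\,i) and \eqref{eq:N4} give
\begin{equation}\label{eq:m}
\int_Zu_j^2\,dz\le Cm_j,\qquad\sum_j\nu_jm_j\le CK\delta .
\end{equation}
Let $E_j$ be the event that $q_j(Y_{z_0})$ has distance greater than $\theta_j$ from $\R\setminus I_j$.
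For $I_j=\R$, this is the sure event.
We will estimate
\[
\Sigma\coloneqq\sum_j\nu_j\,\PP(E_j)\int_Zu_j^2\,dz
\]
from both sides.

2.~\emph{Removing the noise forces $\Sigma$ to be large.}
In this step, all functions and derivatives are evaluated at $Y_{z_0}$.
We differentiate \eqref{eq:N1} with $v=w_z$ in the direction $w_z$ and obtain
\begin{equation}\label{eq:trace}
\int_Z\|\Pi w_z\|_T^2\,dz=\int_Z\langle Aw_z,\E\,\partial_{w_z}\Phi\rangle_T\,dz+\sum_j\nu_j\int_Zu_j(z)\,\E\,\partial_{w_z}q_j\,dz .
\end{equation}
By \eqref{eq:stein} and Lemma~\ref{lem:conc}\,i), every $F$ as in \eqref{eq:stein} fulfills
\begin{equation}\label{eq:stein2}
\int_Z|\E\,\partial_{w_z}F|^2\,dz\le C\delta^{d+1}\sigma^{-2}\,\E F^2 .
\end{equation}
We apply this to the coordinates of $\Phi-f_{z_0}$ in an orthonormal basis of $\HH$.
Since $\delta^{d+1}\le\sigma^2$, the first term on the right of \eqref{eq:trace} is at most $C\sqrt{\rho\delta}\le C\varepsilon\delta$.

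For the second term, let $\tilde I_j$ arise from $I_j$ by moving each finite endpoint inwards by $\theta_j$.
If $|I_j|\le2\theta_j$, let $\tilde I_j$ consist of the midpoint.
Then $\tilde q_j\coloneqq P_{\tilde I_j}\circ q_j$ satisfies $|q_j-\tilde q_j|\le\theta_j$ and, almost surely, $\nabla\tilde q_j=1_{E_j}\nabla q_j$.
By \eqref{eq:m} and \eqref{eq:stein2}, the functions $q_j-\tilde q_j$ contribute at most
\[
C\sum_j\nu_j\sqrt{m_j}\;\delta^{\frac{d+1}2}\frac{\theta_j}\sigma=\frac{C\varepsilon}K\sum_j\nu_jm_j\le C\varepsilon\delta .
\]
From \eqref{eq:N2} we get $\sum_j\nu_j|\partial_{w_z}q_j|^2\le\|w_z\|_T^2\le C\delta$.
By the Cauchy--Schwarz inequality, the functions $\tilde q_j$ therefore contribute at most $C\sqrt{\Sigma\delta}$.
Together with \eqref{eq:Pi}, we arrive at
\begin{equation}\label{eq:lower}
c\delta\le C\varepsilon\delta+C\sqrt{\Sigma\delta}.
\end{equation}

3.~\emph{Changing the ball rarely moves $q_j$ by more than $\theta_j$.}
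Let $B_j(z)$ be the event that $|q_j(Y_z)-q_j(Y_{z_0})|>\theta_j$.
We claim that for all $s\in[-1,1]^{d+1}$,
\begin{equation}\label{eq:rare}
\sum_j\nu_j\int_Zu_j(z)^2\,\PP\bigl(B_j(z+\delta s)\bigr)\,dz\le\frac{C\varepsilon^2\delta}K .
\end{equation}
To this end, we apply Proposition~\ref{prop:gate} to the unit vectors $M\phi_j/\|M\phi_j\|$, for which $u_j^2=m_jp_j$, and to
\[
G_j(z)\coloneqq\bigl(\nu_j\,\E|q_j(Y_{z+\delta s})-q_j(Y_{z_0})|^2\bigr)^{1/2}.
\]
By \eqref{eq:N2}, \eqref{eq:loss} and the reverse triangle inequality, its assumptions hold with $\gamma=C\sqrt\rho$.
We bound the probability by one on $X_j$ and by Chebyshev's inequality elsewhere.
Since $m_j/\theta_j^2=\delta^{d+1}K^2/(\varepsilon\sigma)^2$ does not depend on $j$, the left-hand side of \eqref{eq:rare} is at most
\[
C\Lambda^{-1/d}K\delta+C\Lambda\,\frac{K^2\delta^{(d+1)/2}}{\varepsilon^2\sigma^2}\sqrt{\rho\delta}.
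\]
For $\Lambda=(K/\varepsilon)^{2d}$, the choice of $\delta$ bounds this by $C\varepsilon^2\delta/K+C\varepsilon^{-2d-2}\sqrt{\rho\delta}$.
Now \eqref{eq:rare} follows from \eqref{eq:hyp}.

4.~\emph{Preserving the signal forces $\Sigma$ to be small.}
Let $\Delta$ refer to the pair $Y_z$, $Y_{z+\delta s}$, and put
\[
v_j\coloneqq\langle f_{z+\delta s}-f_z,\phi_j\rangle,\qquad D_j\coloneqq|\Delta q_j|+|\Delta a_j-v_j| .
\]
By \eqref{eq:N2}--\eqref{eq:N4}, \eqref{eq:hyp} and \eqref{eq:loss}, we have for all $z$ and $s$
\[
\sum_j\nu_jv_j^2\le CK\delta,\qquad\sum_j\nu_j\,\E D_j^2\le CK^2\sqrt{\rho\delta}\le C\varepsilon\delta .
\]
Suppose that $E_j$ occurs, but neither $B_j(z)$ nor $B_j(z+\delta s)$.
Then $q_j(Y_z)$ and $q_j(Y_{z+\delta s})$ are interior points of $I_j$.
Hence $\Delta a_j=\Delta q_j$ and $|v_j|\le D_j$.
As $u_j=\int v_j\,d\mu$ by \eqref{eq:w}, we conclude that in every case
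\[
1_{E_j}u_j^2\le\int1_{E_j}|u_j|\,D_j+\bigl(1_{B_j(z)}+1_{B_j(z+\delta s)}\bigr)|u_j|\,|v_j|\;d|\mu|(s).
\]
We multiply by $\nu_j$, sum over $j$, integrate over $Z$ and take expectations.
The Cauchy--Schwarz inequality and \eqref{eq:rare} give
\[
\Sigma\le C\sqrt{\Sigma\,\varepsilon\delta}+C\sqrt{\frac{\varepsilon^2\delta}K\,K\delta},\qquad\text{and thus}\quad\Sigma\le C\varepsilon\delta .
\]
Inserting this into \eqref{eq:lower} yields $c\le C\sqrt\varepsilon$, which is false for small $\varepsilon$.
\end{proof}

We do not claim that the exponent $8$ is optimal.
Note also that all layers have to be nonexpansive with respect to one common norm.
Concatenations of shrinkages in different non-tight frames are in general not covered.

\subsection{Frame Soft Shrinkage}

Let $\{x_k\}_{k\in\mathbb N}$ be a frame of $\HH$ with analysis operator $T$, and let $\lambda_k\in[0,\infty]$.
We call the thresholds admissible if $\sum_k\E|S_{\lambda_k}(\sigma\langle\xi,x_k\rangle)|^2<\infty$.
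Then $T^\dagger S_\lambda T(f+\sigma\xi)$ is defined for all $f\in\HH$ as the mean square limit of its finite truncations.

\begin{corollary}\label{cor:frame}
Let $0<\sigma\le1$.
For every frame of $\HH$ whose bounds have ratio at most $\kappa^2$ and all admissible thresholds, it holds
\[
\Risk_\sigma(T^\dagger S_\lambda T,\FF_\circ)\ge c\,\sigma^{4/(d+1)}.
\]
\end{corollary}

\begin{proof}
After rescaling the frame and the thresholds, the lower frame bound is one.
By Example~\ref{ex:1}, Theorem~\ref{thm:main} applies to every truncation.
Their root mean squared errors are uniformly Lipschitz in $f$, so they converge uniformly on $\FF_\circ$.
\end{proof}

The power of $\sigma$ is sharp in every dimension.
For $d=2$, this is due to Cand\`es and Donoho \cite{CD02,CD04}.
We include the standard argument for balls, which combines the second dyadic decomposition with the thresholding bound of \cite{DJ94}.

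\begin{proposition}\label{prop:curvelet}
There exists a Parseval frame of $\HH$ such that for all $0<\sigma\le\frac12$ and suitable thresholds, of which finitely many are finite,
\[
\Risk_\sigma(T^*S_\lambda T,\FF_\circ)\le C\bigl(\sigma^2\log(1/\sigma)\bigr)^{2/(d+1)}.
\]
\end{proposition}

\begin{proof}
For $j\ge1$, let $\vartheta$ run through a maximal $2^{-j/2}$-separated set of unit vectors.
Let $D_{j,\vartheta}$ be the dilation by $2^j$ along $\vartheta$ and by $2^{j/2}$ on $\vartheta^\perp$.
For $j=0$, we use a single index with $D_{0,\vartheta}=\Id$.
There are real windows with $\sum\chi_{j,\vartheta}^2=1$ such that the functions $\chi_{j,\vartheta}\circ D_{j,\vartheta}$ are supported in a fixed cube and have uniformly bounded derivatives of every order.
For $j\ge1$, we have $2^{j-1}\le|D_{j,\vartheta}\omega|\le2^{j+1}$ on these supports, and there all derivatives of $\omega\mapsto|D_{j,\vartheta}\omega|-\vartheta\cdot D_{j,\vartheta}\omega$ are uniformly bounded, see \cite[Ch.~IX, \S4]{St93}.
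Let $c_{j,\vartheta,k}$, $k\in\mathbb Z^d$, be the normalized Fourier coefficients of $|\det D_{j,\vartheta}|^{1/2}(\chi_{j,\vartheta}\hat f)\circ D_{j,\vartheta}$ on the cube.
Their real and imaginary parts are the coefficients of $f$ in a Parseval frame of $\HH$.

For $|\omega|\ge1$, the asymptotics of the Bessel functions \cite[Ch.~VIII]{St93} give
\[
\hat f_z(\omega)=e^{-ix\cdot\omega}\sum_\pm e^{\pm it|\omega|}b_\pm(t,\omega),\qquad|\partial_\omega^\alpha b_\pm|\le C_\alpha|\omega|^{-\frac{d+1}2-|\alpha|}.
\]
Integration by parts shows that, with points $k_\pm=k_\pm(j,\vartheta,z)$ of norm at most $C2^j$,
\[
|c_{j,\vartheta,k}|\le C2^{-j(d+1)/4}\sum_\pm(1+|k-k_\pm|)^{-4d}.
\]
Choose $J$ such that $2^{-J(d+1)/4}$ is comparable to $\sigma\sqrt{\log(1/\sigma)}$.
We discard the coefficients with $j>J$ or $|k|>C2^J$, whose energy is at most $C2^{-J}$.
The remaining ones, at most $\sigma^{-C}$ many, are shrunk with $\lambda=C\sigma\sqrt{\log(1/\sigma)}$.
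We use $|S_\lambda(a+b)-a|\le\min\{|a|,2\lambda\}+(|b|-\lambda)_+$ and the fact that the noise in each coefficient has variance at most $\sigma^2$.
Then the risk is bounded by a constant times
\[
2^{-J}+\sigma^2+\lambda^{3/2}\sum_{j\le J,\vartheta,k}|c_{j,\vartheta,k}|^{1/2}\le C\bigl(2^{-J}+\lambda^22^{J(d-1)/2}\bigr)\le C2^{-J}.\qedhere
\]
\end{proof}

\subsection{The Analysis Problem}

For $\beta\ge2$, let $\FF_\beta$ consist of the indicator functions of the star-shaped sets $\{y:|y|\le h(y/|y|)\}$, where $\frac14\le h\le\frac34$ and $\|h\|_{C^\beta(\mathbb S^{d-1})}\le R$.
We fix $R$ so large that $\FF_\circ\subset\FF_\beta$.
From now on $\kappa=1$, and constants may depend on $\beta$ and $R$.
The minimax rate for boundaries of this smoothness is $\sigma^{2\beta/(\beta+d-1)}$, see \cite{KT93}.

We construct a frame for which \eqref{eq:problem} attains this rate up to a logarithm.
We start with a surflet dictionary \cite{CWBB09} and perturb it to a basis, for which the analysis and synthesis problems coincide \cite{EMR07}.
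The error is estimated by a dual certificate, as in atomic norm denoising \cite{TBR15}.
The frame depends on $\sigma$, which was also permitted in Theorem~\ref{thm:main}.

\begin{thm}\label{thm:analysis}
For all sufficiently small $\sigma$, there exist a finite dimensional subspace $\VV\subset\HH$, a Parseval frame of $\VV$ with analysis operator $T\colon\VV\to\R^n$, $n\le\sigma^{-C}$, and $0<\lambda\le1$, such that
\begin{equation}\label{eq:minimax}
\Risk_\sigma\bigl(\prox_{\lambda\|T\cdot\|_1}\circ P_\VV,\;\FF_\beta\bigr)\le C\bigl(\sigma\log(1/\sigma)\bigr)^{\frac{2\beta}{\beta+d-1}} .
\end{equation}
\end{thm}

\begin{proof}
1.~We split $\Omega$ into the $2d$ pyramids over its faces with apex $0$.
Up to a symmetry of $\Omega$, each of them is parametrized by $y=s^{1/d}(x,1)$ with $x\in[-1,1]^{d-1}$, $s\in[0,1]$, and $dy=\frac1d\,dx\,ds$.
In these coordinates, $f\in\FF_\beta$ reads $1_{\{s\le H(x)\}}$, where $\|H\|_{C^\beta}\le C$ and $2a\le H\le\frac9{16}$ with $a\coloneqq\frac12(4\sqrt d)^{-d}$.
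We partition the range of $x$ into cubes of side length $\ell$, where $\ell^{\beta+d-1}$ is comparable to $\sigma^2\log^2(1/\sigma)$, and put $\delta\coloneqq\ell^\beta\ge\sigma^2$.
After rescaling, $\HH$ is an orthogonal sum of $C\ell^{1-d}$ copies of $L^2([0,1]^{d-1}\times[0,1])$.
In each of them, $f=\alpha1_{\{s\le H\}}$ with $\alpha^2=\ell^{d-1}/d$.

Consider the polynomials on $[0,1]^{d-1}$ of degree less than $\beta$ with values in $[a,\frac34]$.
Let $\mathcal P$ be a maximal $\delta$-separated subset in the maximum norm, so that $|\mathcal P|\le\sigma^{-C}$.
In each copy, we choose orthonormal functions $e_p$, $p\in\mathcal P$, supported in $\{s>\frac34\}$ and set
\[
b_p\coloneqq1_{\{s\le p(x)\}}+\sigma e_p .
\]
These functions, taken over all copies, form a basis of a space $\VV$ of dimension $N\le\sigma^{-C}$.
The coordinate map $T_0\colon\VV\to\R^N$ has norm at most $1/\sigma$.

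2.~Next, we prove \eqref{eq:minimax} for the penalty $\lambda_0\|T_0\cdot\|_1$ with a suitable $\lambda_0$.
The problem splits, so we consider one copy.
By Taylor's theorem, some $p_0\in\mathcal P$ satisfies $\|H-p_0\|_\infty\le C\delta$.
Hence $\|f-\alpha b_{p_0}\|^2\le C\alpha^2\delta+\sigma^2$.
Since proximity operators are nonexpansive, we may replace $f$ by $\alpha b_{p_0}$ at the cost of a squared error of this order.

Let $\sum_pc_pb_p$ be the minimizer, $m\coloneqq\sum_pc_p-\alpha$ and $c_-\coloneqq\sum_p\max\{-c_p,0\}$.
The error is
\[
v=m\,b_{p_0}+\sum_pc_p(b_p-b_{p_0}).
\]
It equals $m$ on $\{s<a\}$, so that $|m|\le C\|v\|$.
Since $\sum_p|c_p|=\alpha+m+2c_-$, the optimality condition gives
\begin{equation}\label{eq:basic}
\|v\|^2\le\sigma\langle\xi,v\rangle-\lambda_0m-2\lambda_0c_- .
\end{equation}
Let $\omega\coloneqq C\sqrt{\log(1/\sigma)}$ with a sufficiently large constant.
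With probability at least $1-\sigma^4/N^2$, it holds $|\langle\xi,b\rangle|\le\omega\|b\|$ for $b=b_{p_0}$ and for all $b=b_p-b_{p_0}$.
As a certificate we use
\[
\zeta(x,s)\coloneqq\operatorname{sgn}(s-p_0(x))\,\bigl(|s-p_0(x)|+\delta\bigr)^{-1/2}\,1_{\{s\le3/4\}} .
\]
It satisfies $\|\zeta\|\le C\omega$ and $|\langle\zeta,b_{p_0}\rangle|\le2$.
For $p\ne p_0$, we have $\|p-p_0\|_\infty\ge\delta\ge\sigma^2$.
The equivalence of norms on polynomials therefore yields
\[
2\ge\langle\zeta,b_p-b_{p_0}\rangle\ge\int\frac{|p-p_0|}{\sqrt{|p-p_0|+\delta}}\,dx\ge c\,\|p-p_0\|_\infty^{1/2}\ge c\,\|b_p-b_{p_0}\| .
\]
It follows that
\[
\sum_p|c_p|\,\|b_p-b_{p_0}\|\le C\bigl(\langle\zeta,v\rangle+2|m|+4c_-\bigr)\le C(\omega\|v\|+c_-).
\]
On the above event, we conclude that $\langle\xi,v\rangle\le C_1\omega(\omega\|v\|+c_-)$, where $C_1$ does not depend on $\lambda_0$.
For $\lambda_0\coloneqq C_1\sigma\omega$, inequality \eqref{eq:basic} gives $\|v\|\le C\sigma\omega^2$.
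In any case, $\|v\|\le C+\sigma\|P_\VV\xi\|$ by nonexpansiveness.
By the Cauchy--Schwarz inequality, the complementary event thus contributes at most $C\sigma^2$ to $\E\|v\|^2$.
Summing over all copies, the risk is at most $C(\ell^{1-d}\sigma^2\log^2(1/\sigma)+\ell^\beta)\le C\ell^\beta$, as desired.

3.~It remains to pass to a Parseval frame.
Let $\lambda\coloneqq\sigma/\sqrt N$ and $k\coloneqq\lceil\lambda_0^2/(\lambda\sigma)^2\rceil$, and let $T_1$ consist of $k$ stacked copies of $\frac{\lambda_0}{k\lambda}T_0$.
Then $\|T_1\|\le1$ and $\lambda\|T_1\cdot\|_1=\lambda_0\|T_0\cdot\|_1$.
Choose $T_2\colon\VV\to\R^N$ with $T_2^*T_2=\Id-T_1^*T_1$, and stack $T_1$ and $T_2$ to obtain $T$.
The additional convex term $\lambda\|T_2\cdot\|_1$ has subgradients of norm at most $\sigma$.
Hence it changes the value of the proximity operator by at most $\sigma$.
\end{proof}

Finally, we show that sufficiently deep proximal networks solve \eqref{eq:problem}.
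The iteration below is a proximal gradient method with the classical step sizes $1/k$, in which the proximity operator is replaced by frame shrinkage as in \cite{Kam17}.
For these step sizes, it can be written with nonexpansive weights.

\begin{proposition}\label{prop:unroll}
Let $\VV\subset\HH$ be a subspace, $T\colon\VV\to\R^n$ linear with $T^*T=\Id$, and $y\in\VV$.
Starting with $x_0\coloneqq0$, define
\[
\tilde x_k\coloneqq\tfrac{k-1}kx_{k-1}+\tfrac1ky,\qquad x_k\coloneqq T^*S_{\lambda/k}T\tilde x_k .
\]
Then $\|x_L-\prox_{\lambda\|T\cdot\|_1}(y)\|^2\le n\lambda^2/(2L)$.
Moreover, the concatenation of $P_\VV$ with $y\mapsto x_L$ is a proximal network of depth $L$ whose activation functions are soft shrinkages.
\end{proposition}

\begin{proof}
Let $J\coloneqq\lambda\|\cdot\|_1$.
The solution of \eqref{eq:problem} is $\bar x=y-T^*\bar q$ with $\bar q\in\partial J(T\bar x)$.
Likewise, $x_k=\tilde x_k-T^*q_k/k$ with $q_k\in\partial J(T\tilde x_k-q_k/k)$.
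Thus $e_k\coloneqq k(x_k-\bar x)$ satisfies $e_0=0$ and $e_{k-1}=e_k+T^*(q_k-\bar q)$.
Since $\partial J$ is monotone and $\Id-TT^*$ is an orthogonal projection,
\[
\langle q_k-\bar q,Te_k\rangle\ge\langle q_k-\bar q,(\Id-TT^*)q_k\rangle\ge-\tfrac14\|\bar q\|^2\ge-\tfrac14n\lambda^2 .
\]
Hence $\|e_k\|^2\le\|e_{k-1}\|^2+n\lambda^2/2$, which gives the error bound.

For the second claim, we store the pair $(\sqrt{k/L}\,x_k,\sqrt{1-k/L}\,y)$ after step $k$.
In step $k$, the second component of the previous pair is split isometrically into $y/\sqrt L$ and $\sqrt{1-k/L}\,y$.
Then we form
\[
\sqrt{\tfrac{k-1}k}\Bigl(\sqrt{\tfrac{k-1}L}\,x_{k-1}\Bigr)+\tfrac1{\sqrt k}\Bigl(\tfrac1{\sqrt L}\,y\Bigr)=\sqrt{\tfrac kL}\,\tilde x_k ,
\]
which is a linear operation of norm one.
To this vector we apply $T^*S_{\lambda/\sqrt{kL}}\,T$, while the other component passes through $S_0=\Id$.
The initial pair is $(0,y)$ and the final pair is $(x_L,0)$.
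\end{proof}

\begin{corollary}\label{cor:depth}
Let $\beta>2$ and let $\sigma$ be sufficiently small.
There exists a proximal network with soft shrinkage activations and depth $L\le\sigma^{-C}$ whose risk on $\FF_\beta$ obeys a bound of the form \eqref{eq:minimax}.
Conversely, every proximal network with $V\le2$ which obeys such a bound has depth
\[
L\ge\frac{c\,\sigma^{-\gamma}}{\log(1/\sigma)},\qquad\gamma\coloneqq\frac18\Bigl(\frac{2\beta}{\beta+d-1}-\frac4{d+1}\Bigr)>0 .
\]
\end{corollary}

\begin{proof}
For the first claim, combine Theorem~\ref{thm:analysis} with Proposition~\ref{prop:unroll} for $L=\lceil n/\sigma^2\rceil$.
The second claim follows from Theorem~\ref{thm:main} and $\FF_\circ\subset\FF_\beta$.
\end{proof}

\begin{example}
Consider discs in the plane and proximal networks with $V\le2$.
By Theorem~\ref{thm:main} and Proposition~\ref{prop:curvelet}, the best network of depth at most $\sigma^{-o(1)}$ has risk $\sigma^{4/3+o(1)}$, the same as a single curvelet shrinkage.
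On the other hand, the discs belong to $\FF_\beta$ for every $\beta$.
Hence, for every $\varepsilon>0$, problem \eqref{eq:problem} with a suitable Parseval frame has risk $O(\sigma^{2-\varepsilon})$.
\end{example}

\end{document}
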